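# Square-Root and Cube-Root Laws for the Equilibria of Mutual Intention Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two players read each other's intentions, the outcome of a game is set by a pair of strategy functions. Fujimoto and Kaneko introduced a dynamics for these functions, in which the players read each other with degrees $\epsilon$ and $\lambda$, and computed its equilibria from a linear expansion. We ask how accurately any calculation based on the game and the two degrees can locate the equilibrium.

We study small $\epsilon\le\lambda$, with $\lambda$ bounded away from 1, in smooth games on bounded intervals that satisfy concavity, nondegeneracy and contraction conditions. The outcomes of continuous fixed points spread over a width of order exactly $(\epsilon\lambda)^{1/2}$, and $C^\infty$ functions attain this width. When discontinuous functions are admitted, one sign matters. If the stronger reader does not return favors, the order is unchanged. If he or she does, the width is at most of order $(\epsilon\lambda^2)^{1/3}$. This order is attained whenever the product of the two response slopes is at most $1/2$ in modulus.

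For fixed $\lambda$, both widths are much larger than the $O(\epsilon)$ effect given by the linear expansion. With actions restricted to a neighborhood of the equilibrium, the symmetric duopoly game obeys the square-root law. The resource competition game with an ability ratio between 1 and 2 obeys the cube-root law exactly when the superior player is the stronger reader.

## I. Introduction

A player who knows how an opponent reacts can use this knowledge in choosing an action. If only one player does so, the outcome is usually well determined, as in the Stackelberg equilibrium. In practice, however, the other player also pays some attention. How much can this small amount of attention change?

Fujimoto and Kaneko [1] gave a setting for this question. Each player has a strategy function and revises it against a mixture of the other's function and the other's present action. The weight of the function in this mixture is the player's degree of recognition. They assumed that a fixed point exists, expanded it linearly around the point where the two functions cross, and argued that this suffices to compute the payoffs. The resulting equilibria interpolate between the Nash and Stackelberg equilibria and agree with their simulations.

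Related models suggest that there may be many other fixed points. Consistent conjectures in duopoly [2] are known to be indeterminate when they may be nonlinear [3, 4], while the uniqueness and stability theory of [5] concerns affine conjectures. Savings problems with present bias have continua of step-function equilibria, held in place by indifference [6], and their Euler equations have continua of smooth solutions [7]. These studies establish multiplicity in their own models. To our knowledge, the size of the equilibrium set under partial recognition has not been determined.

Here we determine its order when one degree is small, under the conditions listed in Sec. II. We first bound all trajectories, without assuming convergence or continuity. We then construct smooth fixed points that attain a square-root bound. Finally, under a sign condition and a restriction on the slopes, we construct discontinuous fixed points that attain a cube-root bound. The constant in this last construction is within a factor $2^{1/3}$ of the best possible.

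Three earlier ideas are used. A small change of payoff can move an optimal action by its square root [8]. A jump in a strategy can be sustained by indifference [6]. Differential equations with a rescaled argument have many solutions, including series with geometrically spaced exponents [9, 10]. Complete proofs are given in the Supplementary Material.

## II. Functional dynamics and one-sided recognition

Player 1 chooses $x\in X$ and receives $u(x,y)$. Player 2 chooses $y\in Y$ and receives $v(x,y)$. Here $X$ and $Y$ are compact intervals, and $u,v$ are $C^\infty$ near $X\times Y$. The degrees of recognition of players 1 and 2 are $\epsilon$ and $\lambda$, with $\epsilon\le\lambda$.

We call $f:Y\to X$ a *response* to $g:X\to Y$ if the first of the following relations holds for all $y$. We call $g$ a response to $f$ if the second holds for all $x$:

$$
f(y)\in\operatorname*{argmax}_{x}u\big(x,\epsilon g(x)+(1-\epsilon)y\big),\qquad
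g(x)\in\operatorname*{argmax}_{y}v\big(\lambda f(y)+(1-\lambda)x,\,y\big). \tag{1}
$$

A *trajectory* of the dynamics of [1] is a sequence in which $f_{t+1}$ is a response to $g_t$ and $g_{t+1}$ is a response to $f_t$. A *fixed point* is a pair satisfying both relations. The outcomes of a pair are its *crossing points*, the solutions of $x=f(y)$, $y=g(x)$.

For $\epsilon=0$, recognition is one-sided, and the fixed point is given by

$$
B(y)=\operatorname*{argmax}_x u(x,y),\qquad G(x)=\operatorname*{argmax}_y V(x,y),\qquad V(x,y):=v\big(\lambda B(y)+(1-\lambda)x,\,y\big).
$$

Let $\Lambda\subset[0,1)$ be a compact interval, possibly a single point. We assume the following throughout, for every $\lambda\in\Lambda$. Subscripts $x,y$ denote partial derivatives.

- **(A1)** $u_{xx}<0$ and $V_{yy}<0$ on $X\times Y$, and $B,G$ take interior values.
- **(A2)** $u_y$, $v_x$, $u_{xy}$ and $V_{xy}$ have no zeros on $X\times Y$.
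- **(A3)** $|(G\circ B)'|\le k$ on $Y$ for a constant $k<1$.

Then $B$ and $G$ are strictly monotone and have one crossing point $(x_0,y_0)$. At this point we define

$$
q=B'G',\qquad \sigma=\operatorname{sign}(u_yv_xG'),\qquad \mu_1=2\left|\frac{u_y}{u_{xx}}\right|,\qquad \mu_2=2\left|\frac{v_x}{V_{yy}}\right|.
$$

The sign $\sigma$ tells whether player 2 returns favors. Suppose that player 1 moves in the direction that player 2 likes. If $\sigma=+1$, then $G$ answers in the direction that player 1 likes. If $\sigma=-1$, it answers in the opposite direction.

The two scales of this paper are

$$
\ell=(\epsilon\lambda)^{1/2},\qquad J=(\mu_1\mu_2^2\,\epsilon\lambda^2)^{1/3}.
$$

Positive constants $c,C,\epsilon_0$ depend only on the game and $\Lambda$, and $\asymp$ means equality up to such constants. We always take $\lambda\in\Lambda$ and $0<\epsilon\le\min(\lambda,\epsilon_0)$. Thus $\epsilon\le\ell\le CJ$. The symbol $\|\cdot\|$ denotes the supremum norm.

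## III. Bounds on the shift of the equilibrium

We first recall what the linear expansion gives. Consider a solution of Eqs. (16)–(18) of [1] whose slopes stay bounded. The two equations for player 1 give $x=B(y)+O(\epsilon)$ and the slope $B'(y)+O(\epsilon)$. The first-order condition of player 2 then gives $y=G(x)+O(\epsilon)$. By (A3), the predicted outcome is within $O(\epsilon)$ of $(x_0,y_0)$.

The full dynamics satisfy weaker bounds.

**Result 1.** *Assume (A1)–(A3).*

*(a) On every trajectory, for all $t\ge C\log\log(1/\epsilon)$,*

$$\|f_t-B\|+\|g_t-G\|\le CJ,$$

*and every crossing point of $(f_t,g_t)$ is within $CJ$ of $(x_0,y_0)$.*

*(b) If $\sigma=-1$, the same holds with $\ell$ in place of $J$.*

*(c) For either sign, the bounds with $\ell$ hold at every fixed point whose $g$ is continuous.*

The reason for the two scales is as follows. A jump of size $d$ in $g$ is worth about $\epsilon d$ to player 1, who will move by about $(\epsilon d)^{1/2}$ to obtain it. If $\sigma=+1$, this move is a favor worth about $\lambda(\epsilon d)^{1/2}$ to player 2. Player 2 will move by the square root of this amount to obtain the favor. The jump reproduces itself when $d^2\asymp\lambda(\epsilon d)^{1/2}$, that is, when $d\asymp J$.

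If $\sigma=-1$, the move harms player 2, who can avoid it by a small change of action. Only the average of $f-B$ over an interval then matters, and this leads to $\ell$.

## IV. Fixed-point functions that attain the bounds

First, the scale $\ell$ is attained without jumps or ties.

**Result 2.** *Assume (A1)–(A3). There is $\hat y=y_0+O(\epsilon)$ such that every $y^*$ with $|y^*-\hat y|\le c\ell$ is player 2's action at the crossing point of a $C^\infty$ fixed point. At this fixed point, all objectives in Eq. (1) are strictly concave, the crossing point is unique, and $\|f-B\|\le C\epsilon$.*

These functions vary on the scale $\ell$, so that $\lambda f''$ need not become small with $\epsilon$. The linear expansion omits this term when it differentiates the first-order conditions.

Second, the scale $J$ is attained by functions with jumps.

**Result 3.** *Assume (A1)–(A3), $\sigma=+1$, and $|q|\le1/2$ on $\Lambda$. For all sufficiently small $\epsilon/\lambda$, there is a fixed point with a crossing point $(x^*,y^*)$ at which*

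$$
u(x^*,y^*)-u(x_0,y_0)=(1+o(1))\,\frac{|u_y(x_0,y_0)|}{1-q}\,J\qquad(\epsilon/\lambda\to0). \tag{2}
$$

*At no crossing point of any fixed point does player 1's payoff differ from $u(x_0,y_0)$ by more than $2^{1/3}+o(1)$ times this amount.*

In this fixed point, each player breaks ties in favor of the other.

Let $W$ be the diameter of the set of crossing points of all fixed points. Define $W_{\rm cont}$ and $W_{\rm smooth}$ in the same way from continuous and $C^\infty$ fixed points. The three results give

$$
W_{\rm smooth}\asymp W_{\rm cont}\asymp(\epsilon\lambda)^{1/2},\qquad
W\asymp\begin{cases}(\epsilon\lambda)^{1/2}&(\sigma=-1),\\[2pt] (\epsilon\lambda^2)^{1/3}&(\sigma=+1,\ |q|\le1/2).\end{cases} \tag{3}
$$

For the last lower bound, compare the fixed points of Results 2 and 3 when $\epsilon/\lambda$ is small. Otherwise $J\asymp\ell$, and Result 2 suffices.

Since $u_x=0$ and $u_y\ne0$ at $(x_0,y_0)$, the spread of player 1's equilibrium payoffs also obeys Eq. (3). Hence every prediction based only on the game and the two degrees errs by this order at some fixed point.

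### A. Example 1: resource competition game

Let

$$u=\frac{x}{x+ry}-x,\qquad v=\frac{ry}{x+ry}-y,$$

where $r$ is the relative ability of the stronger reader. Fix $\lambda\in(0,1)$ and $r\in(1/2,2)$ with $r\ne1$. On a suitable rectangle around $(x_0,y_0)$, (A1)–(A3) hold, $|q|<2/7$, and $\sigma=\operatorname{sign}(r-1)$ (see the Supplementary Material).

On this rectangle, $W\asymp\epsilon^{1/3}$ if the superior player is the stronger reader, and $W\asymp\epsilon^{1/2}$ if the inferior player is. These are the situations called exploitation and cooperation in [1]. Exploitation is therefore the more sensitive of the two: recognition of degree $\epsilon$ can return a payoff of order $\epsilon^{1/3}$ to the exploited player.

### B. Example 2: duopoly game

Let $u=x(1-x-y)$ and $v=y(1-x-y)$ on $X=[0.2,0.4]$ and $Y=[0.25,0.55]$. Then

$$B(y)=\frac{1-y}{2},\qquad G(x)=\frac12-\frac{1-\lambda}{2-\lambda}\,x,\qquad V_{yy}=\lambda-2,\qquad V_{xy}=\lambda-1 .$$

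The assumptions hold on every compact interval $\Lambda\subset[0,1)$, and $\sigma=-1$. Hence $W\asymp(\epsilon\lambda)^{1/2}$.

Along the equilibria computed in [1], a player's payoff increases with his or her degree of recognition. This does not extend to all smooth fixed points. For fixed $\lambda$ and small $\epsilon$, Result 2 gives one at which player 1 earns at least $c\sqrt\epsilon$ less than without recognition.

## V. Summary and discussion

Under (A1)–(A3), the outcome of one-sided recognition is robust to a little recognition by the other player. Every trajectory enters a small neighborhood of it and stays there. For fixed $\lambda$, however, this neighborhood is not of size $\epsilon$. The optimal exponent is $1/2$ for continuous fixed points and for games with $\sigma=-1$. It is $1/3$ for games with $\sigma=+1$ and $|q|\le1/2$.

This bears on the evolution of the degrees of recognition, which in [1] follows the derivative of the equilibrium payoff. Such a derivative requires a rule for selecting a fixed point. By Result 2, the difference quotient at $\epsilon=0$ can tend to either $+\infty$ or $-\infty$, even among smooth fixed points.

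We have not shown that the fixed points constructed here are stable or are reached from the best responses. Our results therefore do not conflict with the simulations in [1]. For $\sigma=+1$ and $1/2<|q|<1$, we have proved only $c\ell\le W\le CJ$. The optimal constant in Result 3 also remains open.

---

# Supplementary Material

## I. General games

Translations and reflections of the actions preserve Eq. (1), $q$ and $\sigma$. We may therefore assume

$$x_0=y_0=0,\qquad u_y>0,\qquad v_x>0.$$

Then $\sigma$ is the common sign of $G'$ and $V_{xy}$. A bar over a derivative of $u$ or $v$ denotes its average along a segment.

### A. Estimates for one round of responses

Let $g:X\to Y$ be any function, $f$ a response to $g$, and $g^+$ a response to $f$. Put

$$d=\|g-G\|,\qquad \delta=f-B,\qquad d^+=\|g^+-G\|.$$

For a given $y$, set $\tilde y=\epsilon g(B(y))+(1-\epsilon)y$. Since $u_x(B(y),\tilde y)=O(\epsilon)$, concavity gives

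$$u(f(y),\tilde y)\le u(B(y),\tilde y)+C\epsilon|\delta(y)|-c\,\delta(y)^2 .$$

Player 1 weakly prefers $f(y)$ to $B(y)$ in Eq. (1). Hence

$$
c\,\delta(y)^2\le C\epsilon|\delta(y)|+\epsilon\,\bar u_y\,\big[g(f(y))-g(B(y))\big]. \tag{S1}
$$

The bracket is at most $C|\delta(y)|+2d$, so

$$
\|\delta\|\le C\big(\epsilon+\sqrt{\epsilon d}\,\big). \tag{S2}
$$

The next estimate shows that $\delta$ cannot be large on a whole interval.

**Lemma 1.** *Within distance $\ell$ of every point of $Y$, there is $y'\in Y$ with $|\delta(y')|\le C\epsilon(1+d/\ell)$.*

*Proof.* Let $I$ be the part of $Y$ within distance $\ell$ of the given point, and let $\delta_0=\inf_I|\delta|$. We may assume that $\delta_0$ exceeds a large constant times $\epsilon$. Then Eq. (S1) gives

$$g(f(y))-g(B(y))\ge c\,\delta_0|\delta(y)|/\epsilon\qquad(y\in I).$$

Starting from the midpoint of $B(I)$, iterate $f\circ B^{-1}$ as long as the point lies in $B(I)$. Each step increases the bounded function $g$ by at least $c\delta_0^2/\epsilon$. The point therefore leaves $B(I)$ after finitely many steps, at a distance $L\ge c\ell$ from its start. Summing over the steps gives $c\delta_0L/\epsilon\le CL+2d$. ∎

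The objective of player 2 can be written as

$$
v(\lambda f(y)+(1-\lambda)x,y)=V(x,y)+\lambda\bar v_x\,\delta(y). \tag{S3}
$$

Compare $g^+(x)$ with the point that Lemma 1 provides near $G(x)$. Using (A1) and $\lambda\epsilon=\ell^2$, we obtain

$$
|g^+(x)-G(x)|^2\le C\big[\lambda\max\{\delta(g^+(x)),0\}+\ell^2+\ell d\big]. \tag{S4}
$$

### B. Proof of Result 1

At a crossing point of any pair $(f,g)$, we have $|y-G(B(y))|\le\|g-G\|+C\|f-B\|$. By (A3),

$$|x|+|y|\le C(\|f-B\|+\|g-G\|).$$

In view of Eq. (S2), it is therefore enough to bound $\|g_t-G\|$.

**(a)** Eqs. (S2) and (S4), with $\ell\le CJ$, give

$$
1+d^+/J\le C_1(1+d/J)^{1/2} \tag{S5}
$$

for a constant $C_1$. Thus the positive part of $\log[(1+d/J)/C_1^2]$ is at least halved every two time steps. Initially $d/J\le C/\epsilon$. This proves (a).

**(b)** Let $\sigma=-1$. We first show that $g^+$ is nonincreasing. By Eqs. (S2) and (S4), $\|\delta\|$ and $d^+$ are $o(1)$ as $\epsilon\to0$, uniformly in $g$.

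Suppose that $x<x'$ and $y=g^+(x)<y'=g^+(x')$. Since $G'\le-c$, both $x'-x$ and $y'-y$ are $o(1)$. For $s\in[x,x']$, put

$$\Phi(s)=v(\lambda f(y')+(1-\lambda)s,y')-v(\lambda f(y)+(1-\lambda)s,y).$$

Optimality gives $\Phi(x)\le0\le\Phi(x')$. At a zero of $\Phi$, we have $\lambda(f(y')-f(y))\bar v_x+(y'-y)\bar v_y=0$, and hence

$$\Phi'(s)=(1-\lambda)(y'-y)\big(\bar v_{xy}-\bar v_{xx}\bar v_y/\bar v_x\big).$$

The averages are over a segment within $o(1)$ of the point $(\lambda B(G(x))+(1-\lambda)x,\,G(x))$. At that point $v_y/v_x=-\lambda B'$. Since $V_{xy}=(1-\lambda)(v_{xy}+\lambda B'v_{xx})$, we get

$$\Phi'(s)=(y'-y)(V_{xy}+o(1))<0$$

at every zero. This contradicts $\Phi(x)\le0\le\Phi(x')$.

Thus $g_t$ is nonincreasing for $t\ge2$. For such a function, the bracket in Eq. (S1) is nonpositive whenever $\delta(y)>0$. Hence $\delta\le C\epsilon$ everywhere. Eq. (S4) now gives Eq. (S5) with $\ell$ in place of $J$, and we conclude as before.

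**(c)** At a fixed point, $g^+=g$, and $d=o(1)$ by (a). If $g$ is continuous, $g(X)$ is an interval of length at least $c$.

Fix $y\in g(X)$. On one side of $y$, this interval extends for a length of at least $6\ell$. On that side, Lemma 1 gives points $y'$ and $y''$ whose distances from $y$ lie in $[\ell,3\ell]$ and $[4\ell,6\ell]$, respectively. At both points, $\lambda|\delta|\le C(\ell^2+\ell d)$.

Write $y'=\theta y+(1-\theta)y''$, where $\theta\ge1/6$. Since $y'=g(x')$ for some $x'$, the objective (S3) for $x'$ is at least as large at $y'$ as its $\theta$-weighted mean at $y$ and $y''$. The contribution of $V$ to this comparison is $O(\ell^2)$. Therefore

$$\lambda\delta(y)\le C(\ell^2+\ell d)\qquad\text{for all }y\in g(X).$$

Eq. (S4) gives $d^2\le C(\ell^2+\ell d)$, so $d\le C\ell$. ∎

### C. Proof of Result 2

We rescale the first-order conditions into a small perturbation of a linear equation on $\mathbb R$. We solve that equation and then check global optimality.

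In Steps 1–3 we use slightly larger action intervals, on which (A1)–(A3) still hold. In these steps, "smooth" includes bounds on each derivative that are uniform in $\epsilon$ and $\lambda$.

**Step 1: coordinates.** Let $B_\epsilon$ be the response to $G$. By the implicit function theorem, $B_\epsilon-B$ is $\epsilon$ times a smooth function. Hence $H=G\circ B_\epsilon$ is a contraction with nonvanishing derivative. Its fixed point is $\hat y=O(\epsilon)$. Put $\hat q=H'(\hat y)$.

Define the classical linearizing coordinate of Koenigs by

$$\eta(\hat y)=0,\qquad \eta'(y)=\prod_{j\ge0}\frac{H'(H^j(y))}{\hat q}.$$

The product is positive and smooth, because $H^j-\hat y$ and its derivatives decay geometrically. It satisfies $\eta\circ H=\hat q\,\eta$.

Put $a=|\hat q|^{1/2}$ and $b=\hat q/a$, and use $\xi=(\eta\circ G)/a$ as the coordinate on $X$. Then $G$ becomes $\xi\mapsto a\xi$, and $B_\epsilon$ becomes $\eta\mapsto b\eta$. In these coordinates we seek

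$$f(\eta)=b\eta+\tilde f(\eta),\qquad g(\xi)=a\xi+\tilde g(\xi).$$

**Step 2: first-order conditions.** In the original coordinates, these are $u_x+\epsilon u_yg'=0$ and $v_y+\lambda v_xf'=0$, evaluated at the arguments shown in Eq. (1).

In the first condition, regard the values of $\tilde g$ and $\tilde g'$ as small independent parameters $p_0,p_1$. They enter with a factor $\epsilon$. When they vanish, $\xi=b\eta$ is a nondegenerate root. The implicit function theorem gives a root

$$\xi=b\eta+\epsilon P(\eta,p_0,p_1),$$

where $P$ is smooth and $P(\eta,0,0)=0$.

In the second condition, the values of $\tilde f$ and $\tilde f'$ enter with a factor $\lambda$, and $B_\epsilon-B$ contributes a term of order $\epsilon\lambda$. We get a root

$$\eta=a\xi+\lambda Q(\xi,p_0,p_1),$$

where $Q$ is smooth and $Q(\xi,0,0)$ is $\epsilon$ times a smooth function.

Let $P_1(\eta)$ and $Q_1(\xi)$ be the derivatives of $P$ and $Q$ in $p_1$ at $p_0=p_1=0$. They are bounded away from zero because $u_y$ and $v_x$ are. The first-order conditions now follow from

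$$
\tilde f(\eta)=\epsilon P\big(\eta,\tilde g(f(\eta)),\tilde g'(f(\eta))\big),\qquad
\tilde g(\xi)=\lambda Q\big(\xi,\tilde f(g(\xi)),\tilde f'(g(\xi))\big). \tag{S6}
$$

**Step 3: rescaling.** Set

$$\gamma(\eta)=P_1(\eta)Q_1(b\eta),\qquad \kappa=\gamma(0),\qquad m(\eta)=\prod_{j\ge0}\frac{\gamma(\hat q^{\,j}\eta)}{\kappa},\qquad n(\xi)=Q_1(\xi)m(a\xi).$$

The functions $m,n$ are smooth and bounded away from zero, and $P_1(\eta)n(b\eta)=\kappa m(\eta)$. Introduce $A=(A_1,A_2)$ by

$$\tilde f(\eta)=\epsilon\, m(\eta)A_1(\eta/\ell),\qquad \tilde g(\xi)=\ell\, n(\xi)A_2(\xi/\ell).$$

On the scale $\ell$, the maps $f$ and $g$ become

$$\varphi(s)=bs+(\epsilon/\ell)\,m(\ell s)A_1(s),\qquad \psi(s)=as+n(\ell s)A_2(s).$$

With $\varphi=\varphi(s)$ and $\psi=\psi(s)$, Eq. (S6) reads

$$
\begin{aligned}
A_1(s)&=\kappa A_2'(\varphi)+N_1\big(\ell s;A_1(s),A_2(\varphi),A_2'(\varphi)\big),\\
A_2(s)&=A_1'(\psi)+N_2\big(\ell s;A_2(s),A_1(\psi),A_1'(\psi)\big).
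\end{aligned} \tag{S7}
$$

Here, for $e=(e_1,e_2,e_3)$,

$$
\begin{aligned}
N_1(\eta;e)&=\frac{P(\eta,\ \ell ne_2,\ ne_3+\ell n'e_2)}{m(\eta)}-\kappa e_3,\\
N_2(\xi;e)&=\frac{\lambda\,Q(\xi,\ \epsilon me_2,\ (\epsilon/\ell)me_3+\epsilon m'e_2)}{\ell\, n(\xi)}-e_3 .
\end{aligned}
$$

Inside $P$, the functions $n,n'$ are evaluated at $b\eta+\epsilon m(\eta)e_1$. Inside $Q$, the functions $m,m'$ are evaluated at $a\xi+\ell n(\xi)e_1$.

Let $\rho$ be a small constant, and take $\epsilon_0$ so small that $\ell\le\rho^2$. The constants in the estimates below do not depend on $\rho$. By the choice of $m$ and $n$, the leading terms linear in $e_3$ cancel. Using $\epsilon\lambda=\ell^2$ and $\epsilon\le\ell$, Taylor's formula gives, for $\max_j|e_j|\le\rho$,

$$
|N_i|+|\partial_1N_i|\le C\rho^2,\qquad |\partial_eN_i|\le C\rho, \tag{S8}
$$

where $\partial_1$ acts on the first variable.

Finally, multiply $N_1,N_2$, and the factors $m,n$ in $\varphi,\psi$, by cutoff functions of the first variable that equal 1 on the original action intervals. Eq. (S7) is then defined on all of $\mathbb R$, and Eq. (S8) still holds.

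**Step 4: the linear equation.** Let $C_b^j$ denote the functions $\mathbb R\to\mathbb R^2$ with bounded continuous derivatives up to order $j$. Define the invertible operator

$$MA(s)=\big(A_2(s/a),\ A_1(s/b)/\kappa\big).$$

**Lemma 2.** *There is a linear map $S:C_b^0\to C_b^1$ of norm at most $C$ with $(SF)'=MSF+F$. There is also a solution $A^0$ of $A'=MA$ with $A^0(0)=(0,1)$ and $\|A^0\|_{C^1}\le C$.*

*Proof.* The spectrum of a bounded function is the support of its Fourier transform. We use the classical inequalities of Bernstein and Bohr:

- If the spectrum of $F$ lies in $[-\Omega,\Omega]$, then $\|F'\|\le C\Omega\|F\|$.
- If it avoids $(-\Omega,\Omega)$, then $F$ has a primitive $\mathcal IF$, linear in $F$ and with the same spectrum, such that $\|\mathcal IF\|\le C\|F\|/\Omega$.

Convolve $F$ with a Schwartz function whose transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Call the result $F_0$, and let $F_1=F-F_0$. Writing $\partial$ for differentiation, set

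$$SF=-\sum_{j\ge0}(M^{-1}\partial)^jM^{-1}F_0+\sum_{j\ge0}(\mathcal IM)^j\,\mathcal IF_1 .$$

Since $|b|=a<1$, the operator $M$ multiplies the moduli of all frequencies by $1/a$. Both $j$th terms therefore have $C^1$ norm at most $C^{j+1}a^{j(j-1)/2}\|F\|$. The series converge, and termwise differentiation gives $(SF)'=MSF+F$.

For the second claim, take $\omega>0$ and put

$$A_2(s)=\sum_{j\in\mathbb Z}(-\kappa b\omega^2)^j\,a^{2j(j-1)}\cos(\omega a^{2j}s),\qquad A_1(s)=\kappa A_2'(bs).$$

The series converges uniformly with all derivatives. A shift of the index gives $A_2(s)=\kappa bA_2''(a^2s)$. Since $A_2$ is even, it follows that $A'=MA$ and $A_1(0)=0$.

The value $A_2(0)$ is a nonzero Laurent series in $\omega^2$, so it is nonzero for some $\omega$. We divide by this value. The bound is uniform because $(a,b,\kappa)$ stays in a compact set, on which finitely many choices of $\omega$ suffice. ∎

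**Step 5: the nonlinear equation.** On the ball $\|A\|_{C^1}\le\rho$, the maps $\varphi,\psi$ are diffeomorphisms of $\mathbb R$. Their inverses differ from $s/b$ and $s/a$ by at most $C\rho$. They depend on $A$ with Lipschitz constant $C$ in the supremum norm.

Evaluate the two lines of Eq. (S7) at $\varphi^{-1}(s)$ and $\psi^{-1}(s)$. This gives $A'=MA+\mathcal N(A)$. The second component of $\mathcal N(A)$ is

$$\frac1\kappa\Big[A_1(\varphi^{-1}s)-A_1(s/b)-N_1\big(\ell\varphi^{-1}s;A_1(\varphi^{-1}s),A_2(s),A_2'(s)\big)\Big],$$

and the first is analogous. The mean value theorem and Eq. (S8) give, on the ball,

$$\|\mathcal N(A)\|\le C\rho^2,\qquad \|\mathcal N(A)-\mathcal N(\tilde A)\|\le C\rho\,\|A-\tilde A\|_{C^1}.$$

For small $\rho$ and $|\tau|\le c\rho$, the map $A\mapsto\tau A^0+S\mathcal N(A)$ is therefore a contraction of the ball. Its fixed point depends continuously on $\tau$ and equals $\tau A^0+O(\rho^2)$ in $C^1_b$.

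By Eq. (S8), the equation can be solved for $A'(s)$ as a $C^\infty$ function of $A(s)$, $\ell\varphi^{-1}s$, $\ell\psi^{-1}s$, $A_1(\varphi^{-1}s)$ and $A_2(\psi^{-1}s)$. Induction shows that $A$ is $C^\infty$, and one differentiation gives $\|A''\|\le C\rho$.

**Step 6: optimality and the crossing point.** In the original coordinates, $f=B+O(\epsilon)$ and $g=G+O(\ell)$, so both take interior values. Moreover,

$$\lambda\|f-B\|_{C^2}\le C\big(\epsilon+\lambda\epsilon\rho/\ell^2\big)\le C\rho,\qquad \epsilon\|g\|_{C^2}\le C\big(\epsilon+\epsilon\rho/\ell\big)\le C\rho .$$

The objectives in Eq. (1) are thus within $C\rho$ of $u(\cdot,y)$ and $V(x,\cdot)$ in $C^2$. For small $\rho$, they are strictly concave on the whole action intervals. The first-order conditions therefore give their unique maximizers, and $(f,g)$ is a fixed point.

The map $\psi\circ\varphi$ has derivative $\hat q+O(\rho)$, so the crossing point is unique. It has $\eta=\ell s$, where $s=\psi(\varphi(s))$. Since $s=O(\rho)$ and $A(0)=(0,\tau)+O(\rho^2)$, we find

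$$s=\frac{n(0)\,\tau}{1-\hat q}+O(\rho^2).$$

As $\tau$ ranges over $[-c\rho,c\rho]$, this continuous function covers an interval $[-c'\rho,c'\rho]$ with $c'>0$. Fixing a small $\rho$ completes the proof. ∎

### D. Proof of Result 3

Now $G'>0$. All $o(1)$ terms refer to $\epsilon/\lambda\to0$ and are uniform in $\lambda\in\Lambda$. Put $h=(\mu_1\epsilon J)^{1/2}$, so that $J^2=\mu_2\lambda h$. The definitions give

$$\epsilon\ll h\ll\ell\ll J\ll\lambda,\qquad \epsilon J/\ell\ll h .$$

We label the actions by the increasing coordinates

$$w=G(x)/J,\qquad z=y/J .$$

The action $B(y)$ has $|w|\le k|z|$. For bounded $z$, it has $w=qz+o(1)$.

**Step 1: scaled objectives and the upper constant.** By Eq. (S5), there is $C_0\ge2$ such that $d\le C_0J$ implies $d^+\le C_0J$, and every fixed point has $d\le C_0J$. Consider any $g$ with $d\le C_0J$. Then $\|\delta\|=O(h)$ by Eq. (S2).

For bounded $w,z$, Taylor's formula shows that the objectives of players 1 and 2 are, respectively,

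$$
\frac{g(x)}J-\Big(\frac{x-B(y)}h\Big)^2+o(1),\qquad\qquad \frac{\delta(y)}h-(z-w)^2+o(1). \tag{S9}
$$

The first formula is for $x-B(y)=O(h)$. We have subtracted $u(B(y),y)$ and $V(x,G(x))$, and divided by $|u_{xx}(0,0)|h^2/2$ and $|V_{yy}(0,0)|J^2/2$. Lemma 1 gives an action with $z=w+o(1)$ and $\delta=o(h)$. Hence the maximum of the second objective is at least $-o(1)$.

Let

$$R=\frac{C_0+1}{1-k},\qquad K(g)=\sup_{|w|\le R}\frac{|g-G|}{J}.$$

Suppose that $x$ has $|w|\le R$, and let $y$ be any maximizer for player 2 at $x$. The coordinates of $B(y)$ and $f(y)$ have modulus at most $k(R+C_0)+o(1)<R$. Comparing these two actions in the first objective gives $(\delta(y)/h)^2\le2K(g)+o(1)$. The second objective gives $(z-w)^2\le\delta(y)/h+o(1)$. Therefore

$$
K(g^+)^4\le2K(g)+o(1). \tag{S10}
$$

At a fixed point, this gives $K(g)\le2^{1/3}+o(1)$. A crossing point has $|w|\le k(|w|+C_0)+o(1)$, so $|w|\le R$ and $w=qz+o(1)$. Hence $(1-q)|z|\le2^{1/3}+o(1)$. Its payoff is

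$$
u(x,y)=u(0,0)+u_y(0,0)\,Jz+O(J^2). \tag{S11}
$$

This proves the last claim of Result 3.

**Step 2: position of the jump.** Given $y^*=O(J)$, let $f^*(y)=B(\epsilon y^*+(1-\epsilon)y)$. This is the response to the constant function $y^*$. Choose a background pair $(f^\circ,g^\circ)$ as follows.

- If $q>0$, take one fixed point from Result 2, independently of $y^*$.
- If $q<0$, take $f^\circ=f^*$, and let $g^\circ$ be the response to it.

Let $\hat f$ be the response to $g^\circ$, so that $\hat f=f^\circ$ when $q>0$. All objectives defining these responses are strictly concave. The functions $f^*,f^\circ,\hat f$ are $B+O(\epsilon)$, and $g^\circ=G+O(\ell)$.

We choose $(x^*,y^*)$ so that both players are indifferent between this point and the background:

$$
\begin{aligned}
u(x^*,y^*)&=\max_x u\big(x,\epsilon g^\circ(x)+(1-\epsilon)y^*\big),\\
v(x^*,y^*)&=\max_y v\big(\lambda f^\circ(y)+(1-\lambda)x^*,y\big).
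\end{aligned} \tag{S12}
$$

Write $y^*=J\alpha/(1-q)$ and $x^*=B(y^*)+h\beta$. The expansions in Eq. (S9) turn Eq. (S12) into

$$\alpha-\beta^2=o(1),\qquad \beta-\alpha^2=o(1).$$

The errors are continuous in $(\alpha,\beta)$ and uniform near $(1,1)$. The left sides vanish at $(1,1)$ with Jacobian $-3$. By stability of the Brouwer degree, there is a solution with $(\alpha,\beta)\to(1,1)$. Its coordinates satisfy

$$
z^*=\frac1{1-q}+o(1),\qquad w^*=qz^*+o(1)=z^*-1+o(1). \tag{S13}
$$

Note that $2/3\le1/(1-q)\le2$.

**Step 3: an invariant class.** Call the set $\{|w|<3/2\}$ the *core*. It contains $x^*$. Let $\mathcal C$ be the class of upper semicontinuous functions $g:X\to Y$ with $\|g-G\|\le C_0J$ and $K(g)\le4/3$ that satisfy, on the core,

$$
g(x)=\begin{cases}g^\circ(x)&(x<x^*),\\ y^*&(x\ge x^*).\end{cases} \tag{S14}
$$

This class is nonempty. Indeed, by Eq. (S13), we can extend Eq. (S14) by $G$ and take the upper semicontinuous envelope.

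For $g\in\mathcal C$, player 1's objective is upper semicontinuous because $u_y>0$. It is also uniformly Lipschitz in $y$. Maximizers therefore exist and have a closed graph, so the largest maximizer $f(y)$ is upper semicontinuous. Since $v_x>0$, the same holds for the largest response to $f$, which we call $Tg$.

We claim that $Tg\in\mathcal C$. The two bounds follow from the choice of $C_0$ and from Eq. (S10), since $8/3<(4/3)^4$. It remains to verify Eq. (S14) for $Tg$. For $x$ in the core, every maximizer for player 2 has $|z|\le3/2+4/3<2.9$. We therefore need $f$ only on $|z|\le2.9$.

*The response of player 1.* For these $y$, all maximizers have $|w|\le1.45+o(1)$ and lie in the core. By strict concavity, a maximizer below $x^*$ must be $\hat f(y)$, and one above $x^*$ must be $f^*(y)$. This has three consequences.

1. If $f(y)\ne x^*$, then $\delta(y)=O(\epsilon)=o(h)$.
2. We have $f(y^*)=x^*$. Indeed, both $\hat f(y^*)$ and $f^*(y^*)$ lie below $x^*$, and $x^*$ ties with $\hat f(y^*)$ by Eq. (S12).
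3. If $z\le z^*-1/2$, then $f(y)=f^\circ(y)$. Indeed, the coordinate of $f(y)$ is $w^*+q(z-z^*)+o(1)$, and $|q|\ge c$. Thus $f(y)<x^*$ when $q>0$, and $f(y)>x^*$ when $q<0$.

*The best way to induce $x^*$.* Let $E$ be the set of these $y$ with $f(y)=x^*$. Player 1's advantage from choosing $x^*$ rather than the fixed action $\hat f(y^*)$ vanishes at $y=y^*$. Its derivative in $y$ is

$$(1-\epsilon)\big[\bar u_{xy}\,(x^*-\hat f(y^*))+O(\epsilon J)\big]=h\,\big(u_{xy}(0,0)+o(1)\big).$$

Since $u_{xy}$ has the sign of $B'$, we have $B'(0)(y-y^*)\ge0$ on $E$.

For $x$ in the core, player 2's objective on $E$ is $v(\lambda x^*+(1-\lambda)x,y)$. Because $V_y(0,0)=0$, the derivative of this expression in $y$ is $-\lambda B'(0)v_x(0,0)+O(J)$. As $J\ll\lambda$, its sign is opposite to that of $B'(0)$. Hence player 2 strictly prefers $y^*$ to every other point of $E$.

*The response of player 2.* Let $x$ be in the core, and suppose that $y\ne y^*$ is a maximizer. Then $y\notin E$. By item 1 and Eq. (S9), $z=w+o(1)$, and the maximum is $o(1)$. On the other hand, $y^*$ yields $1-(z^*-w)^2+o(1)$. Since $z^*+1\ge5/3-o(1)$ and $w<3/2$, this forces $w\le w^*+o(1)$. By item 3, $f=f^\circ$ near $y$. Strict concavity then gives $y=g^\circ(x)$.

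Thus $y^*$ is the only maximizer when $w>w^*+1/4$. When $w\le w^*+1/4$, the only candidates are $y^*$ and $g^\circ(x)$, and item 3 applies at $g^\circ(x)$. The advantage of $y^*$ is then

$$\Psi(x)=v(\lambda x^*+(1-\lambda)x,y^*)-\max_yv(\lambda f^\circ(y)+(1-\lambda)x,y).$$

Eq. (S12) gives $\Psi(x^*)=0$. By the envelope theorem,

$$\Psi'(x)=V_x(x,y^*)-V_x(x,g^\circ(x))+O(h)=J\big[V_{xy}(0,0)(z^*-w)+o(1)\big]>0 .$$

Hence $Tg=g^\circ$ below $x^*$ and $Tg=y^*$ above it. At $x^*$, the larger maximizer is $y^*$. This proves $Tg\in\mathcal C$.

**Step 4: extension to all actions.** Suppose that $g,\check g\in\mathcal C$ agree on $\{|w|<s\}$, where $s\ge3/2$. We claim that $Tg$ and $T\check g$ agree on $\{|w|<s+1/20\}$. Take $x$ in the latter set.

If $|w|\le R$, all maximizers for player 2, for either function, have $|z|\le|w|+4/3$. At every action in this range, the maximizers for player 1 have coordinates of modulus at most

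$$\tfrac12\big(s+\tfrac1{20}+\tfrac43\big)+o(1)<s .$$

If $|w|>R$, the corresponding bounds are $|z|\le|w|+C_0$ and

$$k(|w|+C_0)+o(1)\le|w|-1+o(1)<s .$$

In both cases, the two responses of player 1 coincide on a range that contains all maximizers for player 2. This proves the claim.

For any $g\in\mathcal C$, the functions $g$ and $Tg$ agree on the core. By induction, $T^jg$ and $T^{j+1}g$ agree on $\{|w|<3/2+j/20\}$. Since $X$ is bounded, they agree everywhere for some $j$. The function $T^jg$ and the largest response to it form a fixed point.

By Eq. (S14) and item 2, $(x^*,y^*)$ is a crossing point of this pair. Eqs. (S11) and (S13) now give Eq. (2). ∎

## II. Example 1: resource competition game

Rename $ry$ as $y$. This linear change preserves Eq. (1), $q$ and $\sigma$, and gives

$$u=\frac{x}{x+y}-x,\qquad v=\frac{y}{x+y}-\frac yr,\qquad B(y)=\sqrt y-y .$$

The conditions $x=B(y)$ and $v_y+\lambda B'v_x=0$ have the solution

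$$x_0=s-s^2,\qquad y_0=s^2,\qquad s=\frac{1-\lambda/2}{1-\lambda+1/r}.$$

Put

$$\nu=2s-1=\frac{r-1}{1+r(1-\lambda)}.$$

For $r\in(1/2,2)$ with $r\ne1$, we have $0<|\nu|<1$ and

$$(1-\lambda)|\nu|\le\frac{|r-1|}{r+1}<\frac13 .$$

Thus $0<s<1$, and $Z:=1-\lambda/2-(1-\lambda)^2\nu^2>7/18$. Differentiation at $(x_0,y_0)$ gives

$$u_{xx}=-\frac2s,\qquad u_y=-\frac{1-s}{s},\qquad u_{xy}=-\frac{\nu}{s^2},$$

$$v_x=-1,\qquad V_{xy}=\frac{(1-\lambda)^2\nu}{s^2},\qquad V_{yy}=-\frac{Z}{2s^3}.$$

Consequently,

$$\sigma=\operatorname{sign}\nu=\operatorname{sign}(r-1),\qquad q=-\frac{(1-\lambda)^2\nu^2}{Z},\qquad |q|<\frac27 .$$

Since $|q|<1$, we can choose half-widths $\rho_x,\rho_y$ with $|B'(y_0)|\rho_y<\rho_x$ and $|G'(x_0)|\rho_x<\rho_y$. Shrinking both by a common factor gives a rectangle centered at $(x_0,y_0)$ on which (A1)–(A3) hold.
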